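# ESTIMATION OF WIENER–ITÔ INTEGRALS BY MEANS OF INTEGRATION BY PARTS

Claude

*Autonomous unpublished manuscript*

> This note gives a short proof of Major's theorem about the moments and tail distribution of $k$-fold Wiener–Itô integrals with square integrable kernels. The proof yields the sharper upper bound of Latała for the even moments. For a Gaussian multilinear form $Y$ and an even number $p$ we write $EY^p=E(Y\cdot Y^{p-1})$ and integrate by parts once in each Gaussian vector. The chain rule produces a sum over partitions, and Hölder's inequality, together with a simple bound on the derivatives of $Y$, finishes the estimate. No diagrams, suprema of Gaussian processes, entropy bounds or concentration inequalities are needed. The inequalities are known, and the contribution of the note is their proof.

## 1. Introduction. Statement of the results.

Major [11] estimated the moments and the tail distribution of a multiple Wiener–Itô integral by means of certain norms of its kernel function. His result extends the inequality of Hanson and Wright [6] for Gaussian quadratic forms, and its proof rests on the diagram formula. The aim of this note is to replace that proof by a direct calculation.

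A sharper estimate is due to Latała [9]. Its original proof was questioned in [11], where the estimate is therefore called a conjecture. Further proofs were later given by Major [12], Lehec [10] and Aden-Ali [1]. The last of these is the simplest one I know, and I compare it with the present argument in Section 4. No result of these papers will be used.

Some notation is needed first. Let $\mu$ be a non-atomic $\sigma$-finite measure on a measurable space $(X,\mathcal X)$. Let $\mu_W$ be a white noise with reference measure $\mu$, that is, a centered Gaussian family indexed by the sets of finite measure, with covariance $E\mu_W(A)\mu_W(B)=\mu(A\cap B)$. For a real function $f\in L_2(\mu^k)$ the Wiener–Itô integral $I_k(f)$ is normalized as in [11]:

$$
k!I_k(f)=\int f(x_1,\dots,x_k)\,\mu_W(dx_1)\cdots\mu_W(dx_k).
$$

Its definition is recalled in Section 2. For a random variable $Z$ put $\|Z\|_p=(E|Z|^p)^{1/p}$.

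Let $\mathcal P$ be the set of partitions of $K=\{1,\dots,k\}$ into non-empty blocks, and let $|P|$ be the number of blocks of $P\in\mathcal P$. Define

$$
V_P(f)=\sup\int f(x_1,\dots,x_k)\prod_{A\in P}g_A(x_j,\ j\in A)\,\mu(dx_1)\cdots\mu(dx_k),
\qquad V_s(f)=\max_{|P|=s}V_P(f), \tag{1.1}
$$

where the supremum is taken over all functions $g_A$, $A\in P$, of $L_2$-norm at most 1. Each $V_P$ is a seminorm. By the Schwarz inequality $V_1(f)$ is the $L_2$-norm of $f$, and $V_P(f)\le V_1(f)$. For $k\ge2$ and $V_1(f)>0$ put

$$
R=\max_{2\le s\le k}\left(\frac{V_s(f)}{V_1(f)}\right)^{1/(s-1)}. \tag{1.2}
$$

Then $R\le1$. Also $R>0$, since the products appearing in (1.1) span a dense subspace of $L_2(\mu^k)$. The main result of [11] is the following.

**Major's theorem about Wiener–Itô integrals.** *Let $\mu$ be non-atomic and $\sigma$-finite, let $k\ge2$, and let $0<V_1(f)<\infty$. There are positive constants $C$, $C_1$, $C_2$, depending only on $k$, for which*

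$$
E(k!I_k(f))^{2M}\le C^MV_1(f)^{2M}\max\left(M,\ M^kR^2\right)^M,\qquad M=1,2,\dots, \tag{1.3}
$$

*and*

$$
P(|k!I_k(f)|>x)\le C_1\exp\left\{-C_2\min\left(\frac{x^2}{V_1(f)^2},\ \left(\frac{x}{RV_1(f)}\right)^{2/k}\right)\right\},\qquad x>0. \tag{1.4}
$$

*Remark.* Relation (1.3) is formula (1.8) of [11]. The second denominator in (1.4) equals

$$
RV_1(f)=\max_{2\le s\le k}V_1(f)^{(s-2)/(s-1)}V_s(f)^{1/(s-1)}.
$$

In formula (1.9) of [11] these two exponents are interchanged, apparently by a misprint. With the exponents printed there, the term $s=2$ of the maximum equals $V_1(f)\ge RV_1(f)$. Hence (1.4) implies the printed formula as well.

The theorem will be obtained from Latała's upper bound, which I prove in the following form.

**Sharp version of the moment estimate.** *Let $\mu$ be non-atomic and $\sigma$-finite. For all $k\ge1$, $f\in L_2(\mu^k)$ and $M=1,2,\dots$*

$$
\|k!I_k(f)\|_{2M}\le k^{k/2}\sum_{P\in\mathcal P}\bigl(4\sqrt M\,\bigr)^{|P|}\,V_P(f). \tag{1.5}
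$$

*Deduction of Major's theorem from the sharp version.* For $2\le s\le k$ we have $V_s(f)\le R^{s-1}V_1(f)\le RV_1(f)$. There are at most $k^k$ partitions of $K$, so (1.5) gives

$$
\|k!I_k(f)\|_{2M}\le L\,V_1(f)\max\left(M^{1/2},\ M^{k/2}R\right)\qquad\text{with } L=4^kk^{3k/2}. \tag{1.6}
$$

This is (1.3) with $C=L^2$.

Given $x>0$, put $y=x/(eLV_1(f))$ and $t=\min\left(y^2,(y/R)^{2/k}\right)$, and let $M$ be the integer part of $t$. If $M\ge1$, then the right-hand side of (1.6) is at most $x/e$, and by the Markov inequality

$$
P(|k!I_k(f)|>x)\le e^{-2M}\le e^{2-2t}.
$$

For $M=0$ this bound is trivial. Thus (1.4) holds with $C_1=e^2$ and $C_2=2(eL)^{-2}$. ∎

In Section 2 relation (1.5) is reduced by a standard argument to its counterpart for multilinear forms, called the Multilinear Estimate. Section 3 contains the proof of this estimate, which is the essential part of the note. Section 4 discusses the earlier proofs and the origin of the tools.

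## 2. A bound on Gaussian multilinear forms.

Let $\xi^{(j)}=(\xi^{(j)}_1,\dots,\xi^{(j)}_N)$, $j\in K$, be independent standard normal vectors. Write $n=(n_1,\dots,n_k)$ for the elements of $\{1,\dots,N\}^k$, and put $n_A=(n_j,\ j\in A)$ for $A\subset K$. Given real coefficients $a(n)$, consider

$$
Y=\sum_n a(n)\,\xi^{(1)}_{n_1}\cdots\xi^{(k)}_{n_k}. \tag{2.1}
$$

For an array $b=(b(n_A))$ let $|b|=\bigl(\sum_{n_A}b(n_A)^2\bigr)^{1/2}$. The discrete analogue of $V_P(f)$ is the smallest number $\bar V_P(a)$ such that

$$
\Bigl|\sum_n a(n)\prod_{A\in P}b_A(n_A)\Bigr|\le\bar V_P(a)\prod_{A\in P}|b_A|
\qquad\text{for all arrays } b_A,\ A\in P. \tag{2.2}
$$

**Multilinear Estimate.** *The random variable $Y$ defined in (2.1) satisfies*

$$
\|Y\|_{2M}\le\sum_{P\in\mathcal P}\bigl(4\sqrt M\,\bigr)^{|P|}\,\bar V_P(a),\qquad M=1,2,\dots. \tag{2.3}
$$

To pass from (2.3) to (1.5) we need only the definition of the Wiener–Itô integral (see [7] or [15, Section 1.1.2]). Take disjoint sets $B_1,\dots,B_N$ of finite positive measure, and put

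$$
\varphi_m=\mu(B_m)^{-1/2}\mathbf 1_{B_m},\qquad \eta_m=\mu(B_m)^{-1/2}\mu_W(B_m).
$$

The functions $\varphi_m$ are orthonormal, and the $\eta_m$ are independent standard normal variables. A function is called elementary if it has the form

$$
f(x_1,\dots,x_k)=\sum_n a(n)\,\varphi_{n_1}(x_1)\cdots\varphi_{n_k}(x_k),
$$

where $a(n)=0$ unless $n_1,\dots,n_k$ are all different. Its integral is

$$
k!I_k(f)=\sum_n a(n)\,\eta_{n_1}\cdots\eta_{n_k}. \tag{2.4}
$$

For a non-atomic $\sigma$-finite measure $\mu$ the elementary functions are dense in $L_2(\mu^k)$, and $I_k$ is the extension of (2.4) which is continuous with respect to the $L_2$-norms.

*Proof of (1.5) by means of the Multilinear Estimate.* Let $f$ be elementary, and define $Y$ by (2.1) with the same coefficients. Only the distribution of (2.4) matters, so we may take

$$
\eta_m=k^{-1/2}\bigl(\xi^{(1)}_m+\dots+\xi^{(k)}_m\bigr).
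$$

By symmetry $E(\xi^{(j)}_m\mid\eta_m)=k^{-1/2}\eta_m$. Variables with different lower indices are independent, and $a(n)=0$ if an index is repeated. Therefore

$$
E(Y\mid\eta_1,\dots,\eta_N)=k^{-k/2}\sum_n a(n)\,\eta_{n_1}\cdots\eta_{n_k},
$$

and Jensen's inequality gives $\|k!I_k(f)\|_{2M}\le k^{k/2}\|Y\|_{2M}$.

Moreover, $\bar V_P(a)\le V_P(f)$. Indeed, the function $g_A=\sum_{n_A}b_A(n_A)\prod_{j\in A}\varphi_{n_j}(x_j)$ has $L_2$-norm $|b_A|$, and for these functions the integral in (1.1) equals the sum in (2.2). Thus (2.3) implies (1.5) for elementary $f$.

For a general $f$ choose elementary functions $f_l\to f$ in $L_2(\mu^k)$. Then $|V_P(f_l)-V_P(f)|\le V_1(f_l-f)\to0$, and $I_k(f_l)\to I_k(f)$ almost surely along a subsequence. Relation (1.5) follows by Fatou's lemma. ∎

## 3. The proof of the Multilinear Estimate.

Put $p=2M$, and let $\gamma_p$ be the $L_p$-norm of a standard normal variable. Since $\gamma_p^{2M}=1\cdot3\cdots(2M-1)\ge M!\ge(M/e)^M$, we have

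$$
\gamma_p\ge\sqrt{M/e},\qquad\text{and hence}\qquad p/\gamma_p\le4\sqrt M. \tag{3.1}
$$

Regard $Y$ as a polynomial in the variables $\xi^{(j)}_m$, and write $\partial_{j,m}=\partial/\partial\xi^{(j)}_m$. For a non-empty set $A\subset K$ let $Y_A$ be the random array with entries

$$
Y_A(n_A)=\Bigl(\prod_{j\in A}\partial_{j,n_j}\Bigr)Y.
$$

We need one fact about its Euclidean norm $|Y_A|$.

**Derivative Inequality.** *For every non-empty set $A\subset K$*

$$
\bigl\|\,|Y_A|\,\bigr\|_p\le\frac{\|Y\|_p}{\gamma_p}. \tag{3.2}
$$

*Proof of the Multilinear Estimate by means of the Derivative Inequality.* Integration by parts with respect to the normal density gives $E\,\xi^{(j)}_mG=E\,\partial_{j,m}G$ for every polynomial $G$ in our variables. Apply this identity successively to the $k$ different variables $\xi^{(1)}_{n_1},\dots,\xi^{(k)}_{n_k}$. We get

$$
EY^p=\sum_n a(n)\,E\bigl(\xi^{(1)}_{n_1}\cdots\xi^{(k)}_{n_k}\,Y^{p-1}\bigr)
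=\sum_n a(n)\,E\,\partial_{1,n_1}\cdots\partial_{k,n_k}\bigl(Y^{p-1}\bigr). \tag{3.3}
$$

For a polynomial $h$ of one variable the chain rule yields

$$
\partial_{1,n_1}\cdots\partial_{k,n_k}h(Y)=\sum_{P\in\mathcal P}h^{(|P|)}(Y)\prod_{A\in P}Y_A(n_A). \tag{3.4}
$$

Indeed, each successive derivative $\partial_{j,n_j}$ falls either on the factor $h^{(s)}(Y)$, and then $j$ opens a new block, or on a factor $Y_A(n_A)$, and then $j$ joins the block $A$. Every partition arises exactly once in this way.

Insert (3.4) with $h(y)=y^{p-1}$ into (3.3). The partitions with $|P|\ge p$ contribute zero, so

$$
EY^p=\sum_{P:\,|P|<p}(p-1)\cdots(p-|P|)\;E\Bigl(Y^{p-1-|P|}\sum_n a(n)\prod_{A\in P}Y_A(n_A)\Bigr). \tag{3.5}
$$

Inequality (2.2) holds for all arrays, hence it can be applied to the inner sum at each point of the probability space, with $b_A=Y_A$. This gives

$$
EY^p\le\sum_{P:\,|P|<p}p^{|P|}\,\bar V_P(a)\;E\Bigl(|Y|^{p-1-|P|}\prod_{A\in P}|Y_A|\Bigr).
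$$

The last expectation contains a product of $p-1$ factors, each equal to $|Y|$ or to some $|Y_A|$. Add the constant 1 as a $p$-th factor, and apply Hölder's inequality with all exponents equal to $p$. By (3.2) the expectation is at most

$$
\|Y\|_p^{p-1-|P|}\prod_{A\in P}\bigl\|\,|Y_A|\,\bigr\|_p\le\gamma_p^{-|P|}\,\|Y\|_p^{p-1}.
$$

Since $p$ is even, $EY^p=\|Y\|_p^p$, and we have shown that

$$
\|Y\|_p^p\le\|Y\|_p^{p-1}\sum_{P\in\mathcal P}\Bigl(\frac p{\gamma_p}\Bigr)^{|P|}\bar V_P(a).
$$

The norm $\|Y\|_p$ is finite, and there is nothing to prove if it is zero. Otherwise we divide by $\|Y\|_p^{p-1}$ and obtain (2.3) from (3.1). ∎

*Proof of the Derivative Inequality.* Let $\mathcal B_A$ be the $\sigma$-algebra generated by the vectors $\xi^{(j)}$, $j\notin A$. By multilinearity

$$
Y=\sum_{n_A}Y_A(n_A)\prod_{j\in A}\xi^{(j)}_{n_j}. \tag{3.6}
$$

The coefficients $Y_A(n_A)$ are $\mathcal B_A$-measurable, while the products are orthonormal and independent of $\mathcal B_A$. Hence $|Y_A|^2=E(Y^2\mid\mathcal B_A)$ for every non-empty $A$.

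Fix some $j\in A$. As $\mathcal B_A\subset\mathcal B_{\{j\}}$, it follows that $|Y_A|^2=E\bigl(|Y_{\{j\}}|^2\mid\mathcal B_A\bigr)$. Jensen's inequality with the exponent $p/2\ge1$ gives

$$
E|Y_A|^p\le E|Y_{\{j\}}|^p.
$$

By (3.6) for the set $\{j\}$, the conditional distribution of $Y$ given $\mathcal B_{\{j\}}$ is normal with mean zero and variance $|Y_{\{j\}}|^2$. Therefore

$$
EY^p=\gamma_p^p\,E|Y_{\{j\}}|^p.
$$

The last two relations imply (3.2). ∎

This completes the proof of (1.5), and with it the proof of Major's theorem.

## 4. On the earlier proofs.

In [11] all $2M$ factors of the moment are expanded at once. The resulting diagrams have to be split into connected components, each component is estimated by an induction over its rows, and the possible splittings are counted. In (3.3) only one factor is expanded. The others remain inside the expectation, where they are compared with the unknown quantity $\|Y\|_p$ itself.

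The proofs of the sharp bound in [9], [12], [10] and [1] share a different plan. They condition on one Gaussian vector and apply the estimate of order $k-1$. The norms $\bar V_P$ then become random, and one has to bound suprema of the type

$$
S=\sup_{|u_2|=\dots=|u_k|=1}\ \sum_n a(n)\,\xi^{(1)}_{n_1}u_2(n_2)\cdots u_k(n_k).
$$

This is the difficulty isolated in Section 5 of [11]. It is handled by covering numbers and chaining in [9] and [12], and by generic chaining in [10]. Aden-Ali [1] bounds $ES$ by the PAC-Bayesian lemma, a consequence of the variational formula for relative entropy, applied to shifted Gaussian measures. He then compares the resulting variance parameters with the norms $\bar V_P$, passes from $ES$ to $\|S\|_p$ by the Gaussian concentration inequality, and closes the induction.

Among the more recent works, Wang [16, Section 6] combines Aden-Ali's shift argument with the logarithmic Sobolev inequality, and Meller [13] applies Gaussian shifts to chaoses of non-Gaussian variables. Zhao [17] treats coefficients in a Banach space, again by induction on the order and by estimates of suprema.

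The proof in Section 3 uses neither the estimate of lower order nor any of these tools. No random supremum appears in it, because in (3.5) the coefficients $a(n)$ remain deterministic and only the test arrays $Y_A$ are random. The identity also explains the form of the result. Each block of a partition costs a factor $p$ in the chain rule and gains a factor of order $p^{-1/2}$ from (3.2), which leaves the weight $p^{|P|/2}$.

The separate ingredients are known.

- Integrating by parts in $E(Y\cdot Y^{p-1})$ and then applying Hölder's inequality is a familiar device of Stein's method and Malliavin calculus, see [2] and [14]. With a single integration by parts it leads to the hypercontractive moment bound, as in [5, Section 4.2].
- Relation (3.4) is Faà di Bruno's formula.
- The Derivative Inequality is a conditional form of the elementary lower bound $\|Y\|_p\ge c\sqrt p\,|a|$, which occurs in Latała's proof of his lower estimate [9, formula (27)]. It can also be viewed as a Bernstein–Markov inequality for multilinear forms. Such inequalities for general polynomials are studied in [4].
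- The conditioning in Section 2 is the classical decoupling argument for Gaussian polynomials, see [8] and [3].

What I have not found in the literature is their combination: after a $k$-fold integration by parts, the elementary lower bound for the moments implies the sharp upper bound.
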